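# The projection complexity of strongly pseudo-monotone variational inequalities on Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine, up to logarithmic factors, how many metric projections are needed to solve a variational inequality on a Hadamard manifold with curvature in $[-k^2,0]$. The feasible set is closed and convex with nonempty interior. On this set the vector field is $\mu$-strongly pseudo-monotone, $L$-Lipschitz and bounded by $G$. Let $\kappa=L/\mu\ge2$ and $\gamma=kG/\mu\ge1$, and let $\varepsilon$ be below a fixed power of $1/(\kappa+\gamma)$. In the worst case over all dimensions, the number of projections needed to come within $\varepsilon G/\mu$ of the solution is
$$\gamma+(\kappa+\sqrt\gamma)\log(1/\varepsilon),$$
up to powers of $\log(\kappa+\gamma)$. An explicit deterministic algorithm attains this bound. The lower bound holds for all randomized methods on hyperbolic spaces. Thus, unlike in Euclidean space, no projection method has a rate that depends only on $\kappa$. We also correct a published error bound for the projection residual.

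**Keywords** Variational inequality · Metric projection · Extragradient algorithm · Hadamard manifolds · Oracle complexity

**Mathematics Subject Classification** 47J20 · 90C33 · 90C60

## 1 Introduction

This paper asks how fast a projection method can solve a variational inequality problem (VIP) on a Hadamard manifold. In Euclidean space, the extragradient method [1] solves a strongly monotone Lipschitz problem with $O(\kappa\log(1/\varepsilon))$ projections, whatever the feasible set and the size of the operator. Tan, Chen, Li and Ou [2] recently proposed five extragradient algorithms on Hadamard manifolds. They stated error bounds and linear rates that involve neither the curvature nor the size of the field. We show that such rates are impossible for any method that accesses the feasible set through metric projections, and we find the rates that are possible.

### 1.1 Our contributions

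Consider fields that are strongly pseudo-monotone, Lipschitz and bounded on a convex set with nonempty interior. Theorem 3.1 gives the dimension-free projection complexity of this class at high accuracy, up to logarithms of $\kappa+\gamma$. The parameter $\gamma=kG/\mu$ enters in two ways.

- **An initial cost of order $\gamma$.** In the hyperbolic plane there are gradient fields with $\kappa=2$ for which reducing the error by a constant factor takes $\Omega(\gamma/\log\gamma)$ projections.
- **A cost of order $\sqrt\gamma$ per digit.** In high-dimensional hyperbolic space this cost occurs with $\kappa=2$, on arbitrarily small feasible sets, for an analytic field that is known in advance.

An iterated extragradient step, followed by an accelerated local phase, matches both bounds. In contrast, the implicit step of [2, Algorithms 3.4 and 3.5] gives a rate depending only on $\kappa$ (Example 4.2). The projection step and the implicit step coincide in Euclidean space, but in hyperbolic space the ratio of their complexities is unbounded.

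### 1.2 Background and organization

Let $C$ be a closed convex subset of a Hadamard manifold $\mathcal X$, and let $B$ be a vector field on $C$. Németh's problem [3] is to
$$\text{find }p\in C\text{ such that }\langle Bp,\log_py\rangle\ge0\quad(\forall y\in C).\tag{1.1}$$
Extragradient methods in this setting go back to [4, 5]. Curvature-dependent rates were obtained in [6, 7]. For unconstrained strongly monotone problems, Cai et al. [8] proved a curvature-free bound $O(\kappa^2\log(1/\varepsilon))$.

The closest upper bound is due to Martínez-Rubio, Roux, Criscitiello and Pokutta [9]. For strongly convex minimization, they show that the projected gradient method needs, in our notation, $O(\kappa+\gamma)$ projections per digit. See also [10] for a recent analysis of that method. Up to logarithms, we reduce the cost per digit to $\kappa+\sqrt\gamma$ after an initial phase, and we allow pseudo-monotone fields.

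The closest lower bounds are those of Hamilton and Moitra [11] and Criscitiello and Boumal [12, 13]; the nonsmooth case is treated further in [14, 15]. These works count gradient or subgradient evaluations. In the strongly convex examples of [11, 12], curvature forces $\kappa$ to be large, and the lower bound is at most of order $\kappa$. Our two curvature-dependent bounds keep $\kappa=2$ and place the difficulty in the projection. The first borrows from [11, 12] the idea of hiding the solution among diverging geodesics.

Section 2 collects geometric facts. Section 3 contains the algorithms, the lower bounds and an error bound. Section 4 gives two examples, and Section 5 concludes.

## 2 Notation and terminology

We write $d$ for the distance, $\mathsf g$ for the metric tensor and $\log_x=\exp_x^{-1}$. Parallel transport along the geodesic from $y$ to $x$ is $P_{x,y}$. Manifolds are finite-dimensional. The letter $c$ and the symbol $O(\cdot)$ denote absolute constants, which may change from line to line.

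The following facts are standard [16, 17]. For all $x,y,q$,
$$d^2(x,q)\ge d^2(x,y)+d^2(y,q)-2\langle\log_yx,\log_yq\rangle.\tag{2.1}$$
The metric projection $\Pi_C$ is nonexpansive, and $y=\Pi_Cq$ is characterized by $y\in C$ and
$$\langle\log_yq,\log_yy'\rangle\le0\quad(\forall y'\in C).\tag{2.2}$$
Every local minimizer of $d(q,\cdot)$ on $C$ equals $\Pi_Cq$. If $C$ has interior points, its interior is convex and dense in $C$.

**Definition 2.1** The field $B$ is *$L$-Lipschitz* on $C$ if $\|P_{x,y}By-Bx\|\le L\,d(x,y)$ for $x,y\in C$. It is *$\mu$-strongly pseudo-monotone* on $C$ if, for $x,y\in C$,
$$\langle Bx,\log_xy\rangle\ge0\ \Longrightarrow\ \langle By,\log_yx\rangle\le-\mu\,d^2(x,y).$$

A smooth field with $\|\nabla B\|\le L$ and $\langle\nabla_wB,w\rangle\ge\mu\|w\|^2$ on $C$ has both properties. It is in fact strongly monotone.

In the next two lemmas the curvature lies in $[-1,0]$.

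**Lemma 2.1** *Let $D=\max\{d(x,q),d(y,q)\}$. Then*
$$P_{x,y}\log_yq=\log_xq-H\log_xy$$
*for a symmetric operator $H$ with $I\preceq H\preceq(D\coth D)I$. In particular, $\|H-I\|\le D^2/3$.*

*Proof* The covariant derivative of $y\mapsto\log_yq$ is minus the Hessian of $\frac12d^2(\cdot,q)$. By convexity, the segment $[x,y]$ stays within $D$ of $q$. On it, Hessian comparison [16] places this Hessian between $I$ and $(D\coth D)I$. Integrate along the segment. ∎

**Lemma 2.2** *Parallel transport around a geodesic triangle with sides at most $\rho$ differs from the identity by at most $c\rho^2$ in operator norm.*

*Proof* Fill the triangle with the geodesics from one vertex to the opposite side, parametrized over $[0,1]^2$. By convexity of the distance, both partial derivatives have norm at most $\rho$. The holonomy is bounded by the integral of the norm of the curvature tensor applied to these derivatives [18, Section 6.2]. By polarization, the curvature tensor has norm at most $c$. ∎

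We use the hyperboloid model of the space $\mathbb H^n$ of curvature $-1$. A point has coordinates $x\in\mathbb R^n$, and we put $X=\sqrt{1+|x|^2}$. Then:

- $\cosh d=XX'-\langle x,x'\rangle$, and $\|w\|\le|dx(w)|\le X\|w\|$ for tangent vectors $w$.
- Every linear combination $f$ of $X$ and the coordinates satisfies $\operatorname{Hess}f=f\,\mathsf g$, and the set $\{f\ge0\}$ is convex.
- The Klein map $x/X$ is $1$-Lipschitz from $\mathbb H^n$ to $\mathbb R^n$.

## 3 Main results

We impose the following conditions.

**(C1)** The curvature of $\mathcal X$ lies in $[-k^2,0]$. The set $C$ is closed and convex with nonempty interior, and (1.1) has a solution $p$.

**(C2)** The field $B$ is $\mu$-strongly pseudo-monotone and $L$-Lipschitz on $C$.

**(C3)** $\|B\|\le G$ on $C$.

As in [2], nothing is assumed about $B$ outside $C$. The conditions give
$$\langle By,\log_yp\rangle\le-\mu\,d^2(y,p)\quad(\forall y\in C).\tag{3.1}$$
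Hence $p$ is unique, and $C$ lies within $G/\mu$ of $p$.

A *projection method* knows $\mathcal X$, the constants $k,\mu,L,G$ and a starting point in $C$. In one *call* it chooses any $q\in\mathcal X$ and receives $\Pi_Cq$ and $B(\Pi_Cq)$. All other computation is free, including projection onto sets that the method constructs.

Put
$$\kappa=L/\mu,\qquad\gamma=kG/\mu,\qquad Q=\kappa+\gamma.$$
Let $N(\kappa,\gamma,\varepsilon)$ be the least $T$ with the following property. On every manifold as in (C1), some randomized method making at most $T$ calls returns, for each problem satisfying (C1)–(C3), a point within $\varepsilon G/\mu$ of $p$ with probability at least $1/2$.

**Theorem 3.1** *There is an absolute constant $c$ such that, for $\kappa\ge2$, $\gamma\ge1$ and $0<\varepsilon\le Q^{-c}$,*
$$\frac1c\Big(\frac{\gamma}{\log Q}+(\kappa+\sqrt\gamma)\log\frac1\varepsilon\Big)\le N(\kappa,\gamma,\varepsilon)\le c\Big(\gamma+(\kappa+\sqrt\gamma)\log\frac1\varepsilon\Big)\log^2Q .$$
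*The upper bound holds for all $\varepsilon\le1/2$ and is attained by a deterministic method. The lower bound holds already for strongly monotone fields on hyperbolic spaces.*

By rescaling the metric and the field, we assume from now on that $k=\mu=1$. Then $L=\kappa\ge2$, $G=\gamma\ge1$, and the target distance is $\varepsilon\gamma$.

### 3.1 Two extragradient-type algorithms

The first algorithm repeats the extragradient correction until it approximates a proximal step, as in Nemirovski's derivation of the prox-method [19].

> **Algorithm 3.1** The iterated extragradient step
>
> **Initialization:** Given $x\in C$, set $\tau=1/(32(\kappa+\|Bx\|))$, $m=\lceil\log_2(1/\tau)\rceil$ and $y_0=x$.
>
> **Step 1.** For $j=0,\dots,m-1$, compute
> $$q_j=\exp_{y_j}\big(\log_{y_j}x-\tau By_j\big),\qquad y_{j+1}=\Pi_Cq_j.$$
>
> **Step 2.** Return $x^+=y_m$.

**Lemma 3.1** *We have $d^2(x^+,p)\le(1-\tau/2)\,d^2(x,p)$.*

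*Proof* Put $\Delta_j=d(y_j,y_{j+1})$ and, for $j\ge1$,
$$e_j=\tau By_j-\log_{y_j}x+\log_{y_j}q_{j-1}.$$
We show by induction that
$$d(y_j,x)\le\tfrac18,\qquad\|e_{j+1}\|\le\tfrac18\Delta_j.\tag{3.2}$$
Note that $\tau\|By\|\le1/32$ when $y\in C$ and $d(y,x)\le1$. Suppose $d(y_j,x)\le1/8$. Then $d(y_j,q_j)\le5/32$. So $\Delta_j$ and $d(y_{j+1},q_j)$ are at most $5/32$, and $d(y_{j+1},x)\le9/32$.

Transport $e_{j+1}$ to $y_j$ and apply Lemma 2.1 to both logarithms. The leading terms cancel, and
$$\|e_{j+1}\|\le\Big(\tau\kappa+\tfrac13\big(\tfrac5{32}\big)^2+\tfrac13\big(\tfrac9{32}\big)^2\Big)\Delta_j\le\tfrac18\Delta_j.$$
Testing (2.2) at $x$ now gives $d(y_{j+1},x)\le\|e_{j+1}\|+1/32\le1/8$. This proves (3.2).

Let $j\ge1$. Using (2.1) twice, (2.2) twice and the Lipschitz condition, we obtain
$$\langle e_j,\log_{y_j}y_{j+1}\rangle+\langle e_{j+1},\log_{y_{j+1}}y_j\rangle\le-(1-\tau\kappa)\Delta_j^2.$$
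Thus $\frac{31}{32}\Delta_j\le\frac18(\Delta_{j-1}+\Delta_j)$, and so $\Delta_j\le\Delta_{j-1}/2$. Next, (2.1), (2.2) and (3.1) give
$$d^2(x,p)\ge d^2(x,y_j)+(1+2\tau)d^2(y_j,p)-2\|e_j\|\,d(y_j,p).\tag{3.3}$$
For $j=1$ this yields $d^2(x,p)\ge\Delta_0^2-\|e_1\|^2$, so $\Delta_0\le2d(x,p)$. Hence $\|e_m\|\le\tau d(x,p)/2$. For $j=m$, (3.3) gives
$$(1+\tau)d^2(y_m,p)\le d^2(x,p)+\|e_m\|^2/\tau\le(1+\tau/4)\,d^2(x,p),$$
which implies the claim. ∎

The second algorithm halves the error once it is small. Let $o\in C$ satisfy $d(o,p)\le r$, and put
$$\theta=\frac1{16(\kappa+\sqrt\gamma)},\qquad\lambda=4\theta^2,\qquad\rho=\frac{8r}{\theta^2},\qquad\delta=\theta^{c_1}.$$
We assume $r\le\theta^{c_2}$. Here $c_1$ is a large absolute constant, and $c_2$ is an absolute constant that is large compared with $c_1$. Note that
$$\theta\le\tfrac1{48},\qquad\theta\kappa\le\tfrac1{16},\qquad\lambda\kappa^2\le\tfrac1{64},\qquad\lambda Q\le\tfrac1{64}.$$

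Identify each point $y$ with $\log_oy$ in the Euclidean space $T_o\mathcal X$, whose norm we write as $|\cdot|$. Put
$$v=Bo,\qquad b(y)=P_{o,y}By-v.$$
For $z\in T_o\mathcal X$, define $\tilde Jz\in C$ as the result of $\lceil c_2\log(1/\theta)\rceil$ steps of
$$y_0=o,\qquad q_j=\exp_{y_j}P_{y_j,o}(z-\lambda v-y_j),\qquad y_{j+1}=\Pi_Cq_j.\tag{3.4}$$
This subroutine imitates a Euclidean projection of $z-\lambda v$. It works because the large vector $v$ appears only with the small coefficient $\lambda$. We compensate for this short step with the accelerated mirror-prox scheme of Chen, Lan and Ouyang [20], applied to a Moreau envelope.

> **Algorithm 3.2** The accelerated local phase
>
> **Initialization:** Set $y=z=\tilde J0$.
>
> **Step 1.** Compute $w=(1-\theta)y+\theta z$ and $s=(1-4\theta)(w-\tilde Jw)/\lambda$.
>
> **Step 2.** Compute
> $$u=\tilde J\big(z-\theta s-\theta b(z)\big),\qquad z^+=\tilde J\big(z-\theta s-\theta b(u)\big),\qquad y^+=(1-\theta)y+\theta u.$$
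>
> Replace $(y,z)$ by $(y^+,z^+)$ and go to Step 1. After $\lceil\theta^{-1}\log(64/\lambda)\rceil$ iterations, return $z$.

Let $C'=C\cap\{|y|\le\rho\}$, which is geodesically convex. Let $K$ be its Euclidean convex hull in $T_o\mathcal X$, and let $\Pi_K$ be the Euclidean projection. Put $Jz=\Pi_K(z-\lambda v)$.

For $y,y'\in C'$, Lemmas 2.1 and 2.2 give
$$|P_{o,y}\log_yy'-(y'-y)|\le c\rho^3,\tag{3.5}$$
$$|b(y)|\le\kappa|y|,\qquad|b(y)-b(y')|\le\kappa|y-y'|+cQ\rho^2.\tag{3.6}$$
By (1.1), (3.5) and linearity in $y$,
$$\langle v+b(p),y-p\rangle\ge-c\gamma\rho^3\quad(\forall y\in K).\tag{3.7}$$

**Lemma 3.2** *If $|z|\le\rho/4$, then $u=\tilde Jz$ lies in $C'$ and*
$$\langle z-\lambda v-u,\,y-u\rangle\le\delta^2r^2\quad(\forall y\in K).\tag{3.8}$$
*Moreover, $|u-Jz|\le\delta r$ and $|u-p|\le|z-p|+r$.*

*Proof* We use an elementary fact. If $u\in K$ and $\langle\xi-u,y-u\rangle\le a$ for all $y\in K$, then $|u-\Pi_K\xi|^2\le a$. To see this, take $y=\Pi_K\xi$ and add the projection inequality.

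By this fact and (3.7), the point $p$ is within $c\rho^{3/2}$ of $J(p-\lambda b(p))$. Since $J$ is nonexpansive,
$$|Jz-p|\le|z-p|+r/2,\qquad|Jz|\le\rho/3.\tag{3.9}$$

Run (3.4) at first with $\Pi_{C'}$ in place of $\Pi_C$. Then $d(y_{j+1},q_j)\le d(y_j,q_j)\le1/2$. Lemmas 2.1 and 2.2 and (3.5) give
$$P_{o,y_{j+1}}\log_{y_{j+1}}q_j=z-\lambda v-y_{j+1}+e_j,\qquad|e_j|\le\tfrac1{12}|y_{j+1}-y_j|+c\rho^2.$$
By (2.2) and (3.5),
$$\langle z-\lambda v+e_j-y_{j+1},\,y-y_{j+1}\rangle\le c\rho^3\quad(\forall y\in K).\tag{3.10}$$
Hence $|y_{j+1}-Jz|\le|e_j|+c\rho^{3/2}$, and therefore $|y_{j+1}-Jz|\le\frac13|y_j-Jz|+c\rho^{3/2}$. It follows that
$$|y_j-Jz|\le3^{-j-1}\rho+c\rho^{3/2}.$$
In particular $|y_j|<\rho$. So each $y_{j+1}$ is a local minimizer of $d(q_j,\cdot)$ on $C$, and the modified iteration coincides with (3.4).

We also obtain $|e_j|\le c(3^{-j}\rho+\rho^{3/2})$. Thus (3.10) implies (3.8) when $c_2$ is large. The last two assertions follow from the elementary fact and (3.9). ∎

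The next lemma recovers the monotonicity that acceleration requires.

**Lemma 3.3** *Suppose $|v|\ge\kappa$. If $|z|\le\rho/4$ and $u=\tilde Jz$, then*
$$\langle b(u)-b(p),u-p\rangle\ge|u-p|^2-c\rho^3/\lambda.$$

*Proof* Let $\alpha:[0,1]\to C$ be a geodesic of length $\ell$ along which $B\ne0$. Put $\varphi=\langle B\circ\alpha,\alpha'\rangle$. We claim that
$$\varphi(1)-\varphi(0)\ge\ell^2-3\kappa\ell\max_t\frac{|\varphi(t)|}{\|B\alpha(t)\|}.\tag{3.11}$$
By approximation we may assume that $\alpha$ lies in the interior of $C$. At $x=\alpha(t)$, split $w=\alpha'(t)$ as $w_\perp+w_\parallel$, orthogonal and parallel to $Bx$. For small $\xi\in T_x\mathcal X$ put
$$\beta(\xi)=P_{x,\exp_x\xi}B(\exp_x\xi)-Bx.$$
For small $h>0$, strong pseudo-monotonicity gives $\langle\beta(hw_\perp),w_\perp\rangle\ge h\|w_\perp\|^2$. The Lipschitz condition gives $\|\beta(hw_\perp)\|\le\kappa h\ell$ and $\|\beta(hw)-\beta(hw_\perp)\|\le\kappa h\|w_\parallel\|+o(h)$. Therefore
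$$\varphi(t+h)-\varphi(t)=\langle\beta(hw),w\rangle\ge h\big(\ell^2-3\kappa\ell\|w_\parallel\|\big)+o(h).$$
Since $\varphi$ is Lipschitz, integration proves (3.11).

Now let $\alpha$ run from $p$ to $u$. By (3.7), and by (3.8) with $y=p$, we have $|\langle v,u-p\rangle|\le c\rho^2/\lambda$. By (3.5), up to errors of size $c\gamma\rho^3$,
$$\varphi(0)=\langle v+b(p),u-p\rangle,\qquad\varphi(1)=\langle v+b(u),u-p\rangle.$$
Since $|\varphi(t)-\varphi(0)|\le4\kappa\rho^2$, it follows that $|\varphi|\le c\rho^2/\lambda$. Also $\|B\|\ge\kappa-\kappa\rho\ge\kappa/2$ on $C'$. Substitute these bounds into (3.11) and use (3.5). ∎

**Lemma 3.4** *If $\|Bo\|\ge\kappa$, Algorithm 3.2 returns a point of $C$ within $r/2$ of $p$ after $O((\kappa+\sqrt\gamma)\log^2Q)$ calls.*

*Proof* The Moreau envelope
$$h(w)=\min_{y\in K}\Big\{\langle v,y\rangle+\frac{|y-w|^2}{2\lambda}\Big\}$$
is convex, and its gradient $(w-Jw)/\lambda$ is $1/\lambda$-Lipschitz. Define
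$$\Phi=(1-4\theta)h+4\theta\langle v,\cdot\rangle,\qquad E(y)=\Phi(y)-\langle v,p\rangle+\langle b(p),y-p\rangle,$$
and let $V=E(y)+\frac12|z-p|^2$.

On $K$ we have $\Phi\le\langle v,\cdot\rangle$. Completing the square in the definition of $h$ and using (3.7) gives
$$E(y)\ge-\tfrac\lambda2|b(p)|^2-c\gamma\rho^3\ge-r^2/64\quad(\forall y\in K).\tag{3.12}$$

We maintain the invariants
$$y\in K,\qquad z\in C',\qquad|y-p|\le3r/\theta,\qquad V\le r^2/\lambda.\tag{3.13}$$
Initially, Lemma 3.2 gives $|y-p|\le2r$ and $\lambda\langle v,y-p\rangle\le r^2/4+\delta^2r^2$. Thus $V\le r^2/(2\lambda)+2\kappa r^2+2r^2\le r^2/\lambda$.

Assume (3.13). By (3.12), $|z-p|\le r/\theta$. Hence $|w-p|\le3r/\theta$, and Lemma 3.2 gives $\theta|s|\le7r/(4\theta^2)$. The first argument of $\tilde J$ in Step 2 therefore has norm at most $1.8r/\theta^2$. So $|u|\le2r/\theta^2$, and the second argument has norm at most $2r/\theta^2=\rho/4$. Thus Lemmas 3.2 and 3.3 apply throughout the iteration.

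Since $y^+-w=\theta(u-z)$, smoothness and convexity of $\Phi$ give
$$E(y^+)\le(1-\theta)E(y)+\theta\langle\nabla\Phi(w)+b(p),u-p\rangle+\tfrac18|u-z|^2.\tag{3.14}$$
Put $\hat s=s+4\theta v$. Then $\theta\hat s=\theta s+\lambda v$ and $|\hat s-\nabla\Phi(w)|\le\delta r/\lambda$. Add (3.8) for $u$, tested at $z^+$, to (3.8) for $z^+$, tested at $p$. This gives
$$\begin{aligned}\theta\langle\hat s+b(u),u-p\rangle\le{}&\tfrac12\big(|z-p|^2-|z^+-p|^2-|u-z|^2-|u-z^+|^2\big)\\&+\theta\langle b(u)-b(z),u-z^+\rangle+2\delta^2r^2.\end{aligned}$$
Now apply (3.6), Young's inequality and Lemma 3.3:
$$\theta\langle\nabla\Phi(w)+b(p),u-p\rangle\le\tfrac12|z-p|^2-\tfrac12|z^+-p|^2-\tfrac38|u-z|^2-\theta|u-p|^2+\mathcal E.$$
Here $\mathcal E\le c\theta^{-8}(\delta+r)r^2\le\theta r^2/64$ by the choice of $c_1$ and $c_2$. Combine this with (3.14) and the inequality $\frac12|z-p|^2\le|u-p|^2+|u-z|^2$. We obtain
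$$V^++\tfrac18|u-z|^2\le(1-\theta)V+\theta r^2/64.\tag{3.15}$$
Thus $V^+\le r^2/\lambda$. By (3.12) we also get $|u-z|\le2r/\theta$, so $|u-p|\le3r/\theta$. The invariants persist.

By (3.15), the final value of $V$ is at most $r^2/32$. So $|z-p|^2\le3r^2/32$ by (3.12), and $d(z,p)\le r/2$ by (3.5). Each of the $O(\theta^{-1}\log Q)$ iterations makes $O(\log Q)$ calls. ∎

**Theorem 3.2** *Under (C1)–(C3), for $\varepsilon\le1/2$, a deterministic method finds a point within $\varepsilon\gamma$ of $p$ with $O\big((\gamma+(\kappa+\sqrt\gamma)\log(1/\varepsilon))\log^2Q\big)$ calls.*

*Proof* The initial error is at most $\gamma$, and $\tau\ge1/(32Q)$ in Algorithm 3.1. By Lemma 3.1, $O(Q\log Q)$ applications of that algorithm reduce the error to $r=\theta^{c_2}$. They cost $O(Q\log^2Q)$ calls.

We then halve $r$ at most $O(\log(1/\varepsilon))$ times. Let $o$ be the current point. If $\|Bo\|\ge\kappa$, use Algorithm 3.2. Otherwise apply Algorithm 3.1 repeatedly. Its outputs stay within $2r$ of $o$, so $\tau\ge1/(96\kappa)$, and $O(\kappa\log Q)$ calls halve the error. ∎

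### 3.2 Three lower bounds

The first construction is a thin tube whose axis is revealed a few digits at a time.

**Theorem 3.3** *There is an absolute $c>0$ with the following property for all sufficiently large $\gamma$. Consider any randomized method on $\mathbb H^2$ that makes at most $c\gamma/\log\gamma$ calls. On some problem satisfying (C1)–(C3) with $\kappa=2$, its error exceeds $\gamma/5$ with probability at least $3/4$. In this problem $B$ is the gradient of a function that is strongly convex on $C$.*

*Proof* Use coordinates $(t,x)\in\mathbb R^2$ with $\mathsf g=dt^2+e^{2t}dx^2$. Then $(x,e^{-t})$ are upper half-plane coordinates. Direct computation gives $\operatorname{Hess}t=\mathsf g-dt^2$. For constant $a$, the function $u_0=e^t(x-a)$ satisfies $\operatorname{Hess}u_0=u_0\mathsf g$.

*The problems.* Let $R=\lfloor\gamma/2\rfloor$. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $\sigma\in\{\pm1\}^R$ and $\delta>0$ put
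$$a(t)=\delta\sum_{j=1}^R\sigma_je^{-j}\chi(t-j),\qquad a=a(\infty),\qquad u=e^t(x-a(t)).$$
Then $u=u_0+\phi(t)$, where $\phi(t)=\delta\sum_j\sigma_je^{t-j}(1-\chi(t-j))$. There is an absolute $c_0\ge1$ with $|\phi|,|\phi'|,|\phi''|\le c_0\delta$. Set $\omega=4c_0\delta$, and choose $\delta$ so that $R\omega$ is a sufficiently small absolute constant. We have
$$\|\operatorname{Hess}u-u\,\mathsf g\|\le\omega/2.$$
Hence $\max\{u,\omega\}$ and $\max\{-u,\omega\}$ are locally convex, and therefore convex. So the set
$$C=\{|u|\le\omega,\quad t\le R,\quad x^2+e^{-2t}\le1\}$$
is convex; the last constraint defines a half-plane. It has nonempty interior and lies in $\{0\le t\le R\}$. It contains the starting point $(0,0)$ and the points $(t,a)$ with $1\le t\le R$.

Define
$$f=\tfrac12(R-t)^2+\tfrac12(R+1-t)u^2.$$
The first term has Hessian $dt^2-(R-t)(\mathsf g-dt^2)$. On $C$ we have $du=e^tdx+O(\omega)\,dt$, so the second term has Hessian $(R+1-t)(\mathsf g-dt^2)+O(R\omega)$. Thus $\frac34\mathsf g\preceq\operatorname{Hess}f\preceq\frac54\mathsf g$ and $\|\operatorname{grad}f\|\le R+1$ on $C$. The field $B=\frac43\operatorname{grad}f$ satisfies (C2) and (C3), and the solution is $p=(R,a(R))$.

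*What a call reveals.* We claim that, for $j\ge2$,
$$|x(q)-a|\ge e^{1-j}\ \Longrightarrow\ t(\Pi_Cq)<j.\tag{3.16}$$
Suppose $y=\Pi_Cq$ has $t(y)\ge j$. Put $y'=(t(y)-1,a)\in C$ and $y''=(t(y),a)$. Then $d(y,y')\ge1$ and $d(y,y'')\le2\omega$. By (2.2) and the hyperbolic law of cosines,
$$\cosh d(q,y')\ge\cosh1\cdot\cosh d(q,y)>e^{2\omega}\cosh d(q,y)\ge\cosh d(q,y'').$$
So the point $(t^*,a)$ of the geodesic $\{x=a\}$ nearest to $q$ has $t^*>j-1$. Since $e^{-2t^*}=(x(q)-a)^2+e^{-2t(q)}$, we get $|x(q)-a|<e^{1-j}$. This proves (3.16).

Problems that share their first $j$ signs coincide on $\{t<j\}$, and local nearest points are global. Under the hypothesis of (3.16), all these problems therefore give the same answer at $q$.

*Random signs.* Put $m=\lceil\log_2(4R)\rceil$ and $D=m+2+\lceil\log(1/\delta)\rceil=O(\log R)$. Let the number of calls $T$ satisfy $(T+1)D\le R/2$, and choose $\sigma$ uniformly.

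Consider a simulated run. In it, call $i$ is answered by the problem whose signs are $\sigma_1,\dots,\sigma_{iD}$ followed by ones. Let $q_1,\dots,q_T$ be its queries and $q_{T+1}$ its output. Each $q_i$ depends only on the random seed and the first $(i-1)D$ signs.

If two sign sequences first differ at index $l$, their values of $a$ differ by at least $0.8\,\delta e^{-l}$. For $l\le(i-1)D+m$ this exceeds $2e^{1-iD}$. So, given the seed and the first $(i-1)D$ signs, the event $|x(q_i)-a|<e^{1-iD}$ determines the next $m$ signs. Its probability is at most $2^{-m}$.

With probability at least $3/4$, none of these events occurs. By (3.16), the simulated run is then the true run, and $t(\Pi_Cq_{T+1})<R/2$. Hence
$$d(q_{T+1},p)\ge d(\Pi_Cq_{T+1},p)>R/2>\gamma/5.$$
Averaging over $\sigma$ gives the required problem. ∎

The other two bounds use a hidden random frame, a standard device; see Woodworth and Srebro [21]. We return to hyperboloid coordinates. For orthonormal $e_1,\dots,e_{T+1}\in\mathbb R^n$, write $x_j=\langle x,e_j\rangle$. Given $\eta>0$, call a point $q$ *$i$-blind* if $|x_j(q)|\le\eta X(q)$ for all $j\ge i$. The next lemma also applies in $\mathbb H^{n+1}$, with one coordinate in addition to $x$.

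**Lemma 3.5** *Consider problems indexed by frames, with a common starting point. Suppose the answer at each $i$-blind point $q$ is a function of $q,e_1,\dots,e_i$ alone. Let $n\ge T+4(T+1)^2/\eta^2$. Then for every randomized method making $T$ calls, there is a frame for which the output is $(T+1)$-blind with probability at least $3/4$.*

*Proof* Choose the frame uniformly. Answer call $i$ by the stated function of $q_i,e_1,\dots,e_i$, and let $q_{T+1}$ be the output. Then $q_i$ depends only on the seed and $e_1,\dots,e_{i-1}$. Given these, each $e_j$ with $j\ge i$ is uniform on the unit sphere of a subspace of dimension at least $n-T$. By Chebyshev's inequality, $|x_j(q_i)|>\eta X(q_i)$ has probability at most $1/(\eta^2(n-T))$. So with probability at least $3/4$ every $q_i$ is $i$-blind, and the simulated run is the true one. Average over frames. ∎

In Euclidean space, projecting a distant point nearly minimizes a linear function over $C$. Distant hyperbolic spheres remain uniformly curved, and the next construction exploits this.

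**Theorem 3.4** *Let $\gamma\ge64$, $\theta=2/\sqrt\gamma$, $0<r\le1/\gamma$ and $T\ge0$. For large $n$ there is an analytic gradient field $B$ on $\mathbb H^{n+1}$ with the following property. For every randomized method making $T$ calls, there is a set $C$ of diameter at most $2r$ such that (C1)–(C3) hold with $\kappa=2$, the field is strongly monotone on $C$, and the error is at least $\frac14r\theta(1-\theta)^T$ with probability at least $3/4$.*

*Proof* Use coordinates $(z,x)\in\mathbb R\times\mathbb R^n$, with $X=\sqrt{1+z^2+|x|^2}$. For $1\le i\le T+1$ put
$$a_i=\tfrac12r\theta(1-\theta)^{i-1},\qquad M_i=\tfrac12\theta a_i,\qquad\xi_i=M_i(a_iX-x_i).$$
Let $a=\sum a_ie_i$, so that $|a|\le r/2$. Define $\ell_0=z$ and $\ell_i=\ell_{i-1}-\theta\xi_i$. This recursion imitates Nesterov's estimate sequences. Put
$$C_i=\{z\ge0,\quad z^2+|x|^2\le r^2,\quad\ell_{j-1}\ge\xi_j\text{ for }1\le j\le i\},\qquad C=C_{T+1}.$$
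These sets are convex. The starting point $(r/2,0)$ is interior to $C$, because there $\xi_j>0$ and $\sum_j\xi_j\le\theta r^2X/8<r/2$.

*The field and the solution.* Let
$$f=X+Az,\qquad A=\frac2{\theta^2(1-|a|^2)}\le0.51\gamma,\qquad B=\operatorname{grad}f.$$
The field does not depend on the frame. On $C$ we have $1\le f\le2$ and $\|B\|\le r+A\sqrt{1+r^2}\le\gamma$. Since $\operatorname{Hess}f=f\,\mathsf g$, conditions (C2) and (C3) hold.

On $C$ we have $\ell_j\ge(1-\theta)\ell_{j-1}$, so $\ell_{T+1}\ge0$. This says $z\ge\frac12\theta^2(|a|^2X-\langle a,x\rangle)$. Let $p$ be the point with $z=0$ and $x/X=a$. All $\xi_j$ vanish at $p$, so $p\in C$. On $C$,
$$f\ge\frac{X-\langle a,x\rangle}{1-|a|^2}=f(p)\cosh d(\cdot,p).$$
Thus $p$ minimizes $f$ on $C$ and solves (1.1).

*What a call reveals.* Take $\eta=M_{T+1}/4$. Let $q$ be $i$-blind, and let $(z,x)$ be the coordinates of $y=\Pi_{C_i}q$. In a coordinate direction $(\dot z,\dot x)$, the derivative of $\cosh d(q,\cdot)$ at $y$ is
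$$X(q)\dot X-z(q)\dot z-\langle x(q),\dot x\rangle,\qquad\text{where }\dot X=\frac{z\dot z+\langle x,\dot x\rangle}X.\tag{3.17}$$
It is nonnegative in every feasible direction. We claim that
$$x_i\le\tfrac32M_iX,\qquad|x_j|\le\eta X\quad(j>i).\tag{3.18}$$

Suppose the first inequality fails, and take $(\dot z,\dot x)=(M_i,-e_i)$. Then $\dot X<-\frac54M_i$. The direction is feasible for $C_i$: $X$ decreases, $\xi_1,\dots,\xi_{i-1}$ decrease, and $\xi_i$ grows no faster than $z$. Since $|z(q)|<X(q)$, the derivative (3.17) is at most $X(q)(\dot X+M_i+\eta)<0$. This is a contradiction.

If the second inequality fails, take $(\dot z,\dot x)=(0,-\operatorname{sign}(x_j)e_j)$. Then $\dot X<-\eta$, the direction is feasible, and (3.17) is again negative. This proves (3.18).

From (3.18),
$$\xi_j(y)\ge(1-\tfrac34\theta)M_ja_jX\quad(j\ge i),\qquad\xi_j(y)\le(1+\tfrac18\theta)M_ja_jX\quad(j>i).$$
Since $M_{j+1}a_{j+1}=(1-\theta)^2M_ja_j$, we get $(1-\theta)\xi_j\ge\xi_{j+1}$ at $y$ for $i\le j\le T$. For these $j$, the constraint $\ell_{j-1}\ge\xi_j$ therefore implies the next one:
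$$\ell_j\ge(1-\theta)\xi_j\ge\xi_{j+1}.$$
By induction $y\in C$. So $\Pi_Cq=\Pi_{C_i}q$, which depends only on $q,e_1,\dots,e_i$.

Lemma 3.5 now applies. Comparing Klein coordinates shows that a $(T+1)$-blind point is at distance at least $a_{T+1}-\eta\ge a_{T+1}/2$ from $p$. ∎

The last bound is the classical Euclidean one, going back to Nemirovski [22], transferred to a small hyperbolic ball.

**Proposition 3.1** *Let $\kappa\ge2$, $\gamma\ge1$, $T\ge0$, and let $n$ be large. Every randomized method on $\mathbb H^n$ making $T$ calls has error at least $e^{-13T/\kappa}/(20\kappa^2)$, with probability at least $3/4$, on some strongly monotone problem satisfying (C1)–(C3).*

*Proof* Let $C=\{|x|\le r\}$ with $r=1/(10\kappa)$, and start at the origin. Put $\beta=\kappa/10$, $\tau=\beta/(\beta+\frac54)$ and $p_1=(1-\tau)r\ge r/\kappa$. Choose a smooth $\psi$ with $\psi=0$ on $(-\infty,2\eta]$, $0\le\psi'\le1$ and $\psi(t)\ge t-3\eta$. Define
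$$b(x)=(\beta+\tfrac54)(x-p_1e_1)-\beta\sum_{i=1}^T\psi(x_i)e_{i+1}.$$
Its zero $p$ has coordinates $p_{i+1}=\tau\psi(p_i)$, so $p\in C$. The symmetric part of $Db$ is at least $\frac54I$, and $\|Db\|\le0.83\kappa$. Hence $|b|\le1/5$ on $C$.

Let $B$ be dual to the one-form $\langle b,dx\rangle$. Then
$$\langle\nabla_wB,w'\rangle=\langle Db\,dx(w),dx(w')\rangle+\langle b,x\rangle\langle w,w'\rangle.$$
On $C$ we have $|\langle b,x\rangle|\le0.01$ and $X^2\le1.01$. So (C2) and (C3) hold.

The projection onto $C$ is radial. For an $i$-blind $q$, it satisfies $|x_j(\Pi_Cq)|\le2\eta$ for all $j\ge i$. The answer therefore involves only $e_1,\dots,e_i$, and Lemma 3.5 applies. For small $\eta$, a $(T+1)$-blind point is at distance at least $p_{T+1}/X(p)-\eta\ge\tau^Tp_1/2$ from $p$. Finally, $\tau\ge e^{-13/\kappa}$. ∎

*Proof of Theorem 3.1* The upper bound is Theorem 3.2. Let $\varepsilon\le Q^{-c}$ with $c$ large. Proposition 3.1 gives $N=\Omega(\kappa\log(1/\varepsilon))$, which suffices when $\gamma$ is below an absolute constant. For larger $\gamma$, Theorem 3.3 gives $N=\Omega(\gamma/\log\gamma)$. Theorem 3.4 with $r=1/\gamma$ gives $N=\Omega(\sqrt\gamma\log(1/\varepsilon))$. Average the three bounds. ∎

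**Remark 3.1** The feasible sets in Theorems 3.3 and 3.4 are thin or small for a reason. If a gradient field is Lipschitz on all of a hyperbolic space of dimension at least two, holonomy bounds $k\|B\|$ by a multiple of $L$ [13]. Then $\gamma=O(\kappa)$, and Theorem 3.2 gives the Euclidean complexity up to logarithms.

### 3.3 Error bound

We return to general $k$ and $\mu$.

**Theorem 3.5** *Assume (C1) and (C2), where $C$ may have empty interior. Let $x\in C$, $\vartheta>0$, $y=\Pi_C\exp_x(-\vartheta Bx)$ and $\ell=k\vartheta\|Bx\|$. With $\ell\coth\ell=1$ at $\ell=0$,*
$$d(x,p)\le\Big(1+\frac{\ell\coth\ell+\vartheta L}{\vartheta\mu}\Big)d(x,y).$$

*Proof* Put $q=\exp_x(-\vartheta Bx)$ and $e=\log_yq+\vartheta By$. Since $d(y,q)\le d(x,q)$, Lemma 2.1, rescaled, gives $\|e\|\le(\ell\coth\ell+\vartheta L)d(x,y)$. By (2.2) and (3.1), $\langle e,\log_yp\rangle\le-\vartheta\mu\,d^2(y,p)$. So $d(y,p)\le\|e\|/(\vartheta\mu)$, and the triangle inequality finishes the proof. ∎

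## 4 Examples

**Example 4.1** The factor $\ell\coth\ell$ in Theorem 3.5 is necessary. Let $\alpha$ be a unit-speed geodesic in $\mathbb H^2$ with parallel unit normal $\mathbf n$. For $g>0$ put
$$C=\alpha([-1,1]),\qquad B\alpha(s)=s\,\alpha'(s)+g\,\mathbf n(s).$$
Then $\mu=L=1$ and $p=\alpha(0)$. Let $x=\alpha(s)$ with $s>0$. As long as the foot of the perpendicular from $\exp_x(-\vartheta Bx)$ to $\alpha$ lies in $C$, right-triangle trigonometry gives
$$\tanh d(x,y)=\frac{s}{\sqrt{s^2+g^2}}\tanh\ell.$$
As $s\to0$, the ratio $d(x,p)/d(x,y)$ tends to $\ell\coth\ell/\vartheta$, with $\ell=\vartheta g$.

Now take $s=1$ and $g=10$, and run [2, Algorithm 3.1] from $x$ with $\vartheta_0=\nu=1/2$. Its next step size is $\vartheta_1=1/2$. So [2, Theorem 3.7] asserts that $d(x,p)\le4\,d(x,y)$. But $d(x,p)=1$ and $d(x,y)<0.11$, so that error bound is false for this algorithm. Its proof uses inequality (3.43) of [2], which is valid for the implicit step but not for the metric projection.

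**Example 4.2** The implicit step of [2] asks for $y\in C$ with
$$\langle\log_yx-\vartheta P_{y,x}Bx,\log_yy'\rangle\le0\quad(\forall y'\in C).$$
Such a point exists when $C$ is compact, because a continuous field on a compact convex set has a solution of (1.1) [3]. Take $y'=p$ and $\vartheta=\mu/L^2$. Then (2.1), (3.1) and the Lipschitz condition give
$$d^2(x,p)\ge d^2(x,y)+(1+2\vartheta\mu)d^2(y,p)-2\vartheta L\,d(x,y)\,d(y,p)\ge(1+\kappa^{-2})\,d^2(y,p).$$
On the problems of Theorem 3.3, fifteen implicit steps therefore reach error $\gamma/5$. Reaching the same error takes $\Omega(\gamma/\log\gamma)$ metric projections.

## 5 Conclusions

Under (C1)–(C3), the dimension-free cost of projection methods at high accuracy is $\gamma+(\kappa+\sqrt\gamma)\log(1/\varepsilon)$, up to logarithms of $\kappa+\gamma$. Hyperbolic spaces are the worst case to within these factors. Adaptive step sizes, inertia and auxiliary half-spaces cannot remove the dependence on $\gamma$, since the lower bounds allow all of them. It remains open to remove the logarithmic gap, and to find the exact initial cost when the diameter of $C$ is prescribed independently of $G/\mu$.

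## References

1. Korpelevich, G.M.: The extragradient method for finding saddle points and other problems. Èkonom. i Mat. Metody **12**, 747–756 (1976)
2. Tan, B., Chen, J., Li, S., Ou, X.: Extragradient algorithms for solving variational inequalities on Hadamard manifolds. Numer. Algorithms (2025)
3. Németh, S.Z.: Variational inequalities on Hadamard manifolds. Nonlinear Anal. **52**, 1491–1498 (2003)
4. Ferreira, O.P., Lucambio Pérez, L.R., Németh, S.Z.: Singularities of monotone vector fields and an extragradient-type algorithm. J. Global Optim. **31**, 133–151 (2005)
5. Tang, G.J., Huang, N.J.: Korpelevich's method for variational inequality problems on Hadamard manifolds. J. Global Optim. **54**, 493–509 (2012)
6. Jordan, M.I., Lin, T., Vlatakis-Gkaragkounis, E.V.: First-order algorithms for min-max optimization in geodesic metric spaces. arXiv:2206.02041
7. Hu, Z., Wang, G., Wang, X., Wibisono, A., Abernethy, J., Tao, M.: Extragradient type methods for Riemannian variational inequality problems. arXiv:2309.14155
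8. Cai, Y., Jordan, M.I., Lin, T., Oikonomou, A., Vlatakis-Gkaragkounis, E.V.: Curvature-independent last-iterate convergence for games on Riemannian manifolds. arXiv:2306.16617
9. Martínez-Rubio, D., Roux, C., Criscitiello, C., Pokutta, S.: Accelerated methods for Riemannian min-max optimization ensuring bounded geometric penalties. arXiv:2305.16186
10. Ferreira, O.P., Gonçalves, M.L.N., González, A.M., Louzeiro, M.S.: Projected gradient method on Hadamard manifolds. arXiv:2609.00540
11. Hamilton, L., Moitra, A.: A no-go theorem for robust acceleration in the hyperbolic plane. NeurIPS (2021)
12. Criscitiello, C., Boumal, N.: Negative curvature obstructs acceleration for strongly geodesically convex optimization, even with exact first-order oracles. COLT (2022)
13. Criscitiello, C., Boumal, N.: Curvature and complexity: better lower bounds for geodesically convex optimization. COLT (2023)
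14. Criscitiello, C.: Tight lower bounds for Lipschitz geodesically convex optimization on hyperbolic space. arXiv:2610.26815
15. Wu, W., et al.: Geodesically convex optimization in hyperbolic space: matching lower bounds. arXiv:2610.12184
16. Petersen, P.: Riemannian Geometry, 3rd edn. Springer, Cham (2016)
17. Bridson, M.R., Haefliger, A.: Metric Spaces of Non-positive Curvature. Springer, Berlin (1999)
18. Buser, P., Karcher, H.: Gromov's almost flat manifolds. Astérisque **81** (1981)
19. Nemirovski, A.: Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. SIAM J. Optim. **15**, 229–251 (2004)
20. Chen, Y., Lan, G., Ouyang, Y.: Accelerated schemes for a class of variational inequalities. Math. Program. **165**, 113–149 (2017)
21. Woodworth, B., Srebro, N.: Tight complexity bounds for optimizing composite objectives. NeurIPS (2016)
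22. Nemirovski, A.: Information-based complexity of linear operator equations. J. Complexity **8**, 153–175 (1992)
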